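# Nearly Tight Bounds on the Cost of Block Size in Sparsifying Connection Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nonzero blocks are needed to approximate a connection Laplacian by a block diagonally dominant matrix. For $n$ block rows, $r\times r$ blocks and any fixed error $\epsilon\le 1/4$, the worst-case answer is $n\cdot\min\{n,\sqrt{\log r}\}$, up to factors polylogarithmic in $n$. The previous upper bound was $O(nr)$. The lower bound allows the approximation to choose new edges, weights and unitaries.

We also prove that this dependence on $r$ is caused by diagonal dominance. At any fixed error, every block diagonally dominant matrix has a Hermitian approximation with $O(n)$ nonzero blocks, where the constant does not depend on $r$. If the matrix is positive definite, it has an approximate Cholesky factorization of that size too. Our upper bounds are existence results.

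## 1 Introduction

We determine how the size of a sparsified connection Laplacian must depend on the dimension $r$ of its blocks. Kyng, Lee, Peng, Sachdeva and Spielman [KLP+16] solve equations in these matrices by alternating elimination with sparsification, always staying in the class of block diagonally dominant (bDD) matrices. They regard $r$ as a constant. Their sparsification theorem (Theorem 3.1 there, derived from [CHS16]) gives $O(nr/\epsilon^2)$ blocks. Their bound on the number of blocks in an approximate Cholesky factor (Theorem 1.3 there) also grows with $r$. We show how far each dependence can be reduced:

1. In the sparsification theorem, $r$ can be replaced by $\sqrt{\log r}$, at the cost of a factor $(\epsilon^{-1}\log n)^{O(1)}$. For $\epsilon\le1/4$, the factor $\sqrt{\log r}$ is necessary until the trivial bound $n^2$ takes over. In particular, every accurate bDD approximation of certain connection Laplacians is dense.
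2. In the Cholesky theorem, the dependence on $r$ can be removed, and the error can be made as small as desired.

The earlier sparsifiers that we know of keep some terms of the input and reweight them. This includes sampling methods for connection, sheaf and magnetic Laplacians [CZK14, HG19, FB22], and the theory for sums of positive semidefinite matrices [CHS16, BKLM25].

Reweighting cannot give our bounds, for a reason familiar from [BKLM25]. Take a complete graph on $k\ge3$ vertices, let $r=\binom k2$, and let the unitary on edge $e$ negate coordinate $e$. The connection Laplacian is nonsingular, but it becomes singular when any edge is dropped. Disjoint copies show that reweighting needs $\Omega(n\min\{n,\sqrt r\})$ edges. Our sparsifiers therefore change the matrices on the edges and on the diagonal, and our lower bound has to withstand such changes.

The sparsity pattern of our Hermitian approximation depends only on the norms of the blocks. The closest result of this kind is that of Bhattacharjee et al. [BDM+23], who show that one expander sparsifies all positive semidefinite matrices with bounded entries. Their error is additive, while elimination requires relative error.

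### 1.1 Block DD Matrices and Their Approximations

A *connection Laplacian* is the matrix of a form $\sum_{e=(u,v)}w_e\|x_u-U_ex_v\|^2$, where $x_v\in\mathbb C^r$, $w_e\ge0$ and $U_e$ is unitary. We write $A\approx_\epsilon B$ for $e^{-\epsilon}B\preceq A\preceq e^\epsilon B$. Unmarked matrix norms are operator norms. All implicit constants are absolute.

**Definition 1.1.** A Hermitian matrix $M$ with $r\times r$ blocks is *$\alpha$-bDD* if $M_{uu}\succeq(1+\alpha)\sum_{v\ne u}\|M_{uv}\|\,I$ for all $u$. It is *bDD* if it is $0$-bDD.

**Theorem 1.2 (Lower Bound).** *Let $k\ge2$ and $r\ge2^{k(k+1)/2}$. There is a connection Laplacian $L$ on the unweighted complete graph with $k$ vertices such that, in every bDD matrix $\widetilde M\approx_\epsilon L$, the fraction of off-diagonal blocks that are zero is at most $(1+\sqrt2)(1-e^{-2\epsilon})$.*

*Consequently, for all $n\ge2$ and $r\ge16$, there is a connection Laplacian with $n$ block rows whose bDD $\frac14$-approximations all have $\Omega(n\min\{n,\sqrt{\log r}\})$ nonzero blocks.*

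In the next three theorems, $M$ is a bDD matrix with $n\ge2$ block rows, and $0<\epsilon\le1/2$.

**Theorem 1.3 (bDD Sparsifiers).** *There is a bDD matrix $\widetilde M\approx_\epsilon M$ with at most $n\sqrt{\log(2r)}\,(\epsilon^{-1}\log n)^{O(1)}$ nonzero blocks.*

**Theorem 1.4 (Hermitian Sparsifiers).** *There is a Hermitian matrix $\widetilde M\approx_\epsilon M$ supported on a set of $O(n/\epsilon^4)$ block positions. This set depends only on $\epsilon$ and the numbers $\|M_{uv}\|$, and its off-diagonal part lies in the support of $M$.*

**Theorem 1.5 (Cholesky Factors).** *Suppose $M$ is positive definite. After reordering the block indices, there are a block diagonal $D$ and a block upper triangular $U$ with $O(n/\epsilon^{11})$ nonzero blocks such that $U^*DU\approx_\epsilon M$. The indices fall into $O(\epsilon^{-1}\log n)$ consecutive groups, and the principal submatrix of $U$ on each group is the identity.*

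Section 2 collects our tools. Section 3 gives the short proofs and states the main lemmas. The appendices contain the remaining proofs.

## 2 Background

We use $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and set $\langle X,Y\rangle=\operatorname{tr}X^*Y$. We write $A=(1\pm\epsilon)B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$. The block column whose blocks all equal $y$ is $\mathbf 1y$.

Edges carry an arbitrary orientation, and $e$ always denotes $(u,v)$. For a contraction $W$, called the *label* of $e$, define the Hermitian matrix $E_e(W)$ by
$$x^*E_e(W)x=\|x_u\|^2+\|x_v\|^2-2\operatorname{Re}x_u^*Wx_v .$$
Writing singular values as cosines shows that $W$ is the average of two unitaries $\Omega$. The form above is the corresponding average of $\|x_u-\Omega x_v\|^2$. For $K=I-W$, both $K^*K$ and $KK^*$ are at most $K+K^*$.

Every bDD matrix equals $X+\sum_ew_eE_e(U_e)$, where $X\succeq0$ is block diagonal, $w_e=\|M_{uv}\|$ and the $U_e$ are contractions. Conversely, every such sum with nonnegative weights is bDD, even with loops and parallel edges.

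A *gauge* is a family of unitaries $g_v$. Passing to it replaces $x_v$ by $g_vx_v$ and each label $W$ by $g_uWg_v^*$. This preserves the edge forms.

We obtain our sparsifiers by duality.

**Lemma 2.1.** *Let $L\succeq0$, and let $\mathcal C$ be a nonempty closed convex set of Hermitian matrices. Suppose that for all $P,Q\succ0$,*
$$\inf_{M\in\mathcal C}\operatorname{tr}M(P-Q)\le\operatorname{tr}L(P-Q)+\epsilon\operatorname{tr}L(P+Q).$$
*Then $\mathcal C$ contains a matrix $M=(1\pm\epsilon)L$.*

*Proof.* Otherwise, a Hermitian $Z$ strictly separates $\mathcal C$ from the compact set $\{L+\epsilon L^{1/2}XL^{1/2}:-I\preceq X\preceq I\}$, so that
$$\inf_{M\in\mathcal C}\operatorname{tr}MZ>\operatorname{tr}LZ+\epsilon\|L^{1/2}ZL^{1/2}\|_1 .$$
Let $L_t=L+tI$, and let $P,Q=L_t^{-1/2}(L_t^{1/2}ZL_t^{1/2})_\pm L_t^{-1/2}+tI$. Then $P-Q=Z$ and $\operatorname{tr}L(P+Q)\le\|L_t^{1/2}ZL_t^{1/2}\|_1+2t\operatorname{tr}L$. This contradicts the hypothesis for small $t>0$. ∎

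We use the following published results. The $s_i$ are independent uniform signs.

**Fact 2.2 [Tro12].** Let $X_i$ be independent Hermitian $r\times r$ matrices with $\mathbb Ee^{X_i}\preceq I+A_i$, where $A_i\succeq0$. Then $\Pr[\lambda_{\max}(\sum X_i)\ge\|\sum A_i\|+t]\le re^{-t}$. Also, fixed Hermitian $r\times r$ matrices $A_i$ satisfy $\mathbb E\|\sum s_iA_i\|=O(\sqrt{\log(2r)})\|\sum A_i^2\|^{1/2}$.

**Fact 2.3 [Tal88].** If $f$ is convex and 1-Lipschitz, then $(\mathbb E|f(s)-\mathbb Ef(s)|^p)^{1/p}=O(\sqrt p)$ for $p\ge1$.

**Fact 2.4 [AY81].** $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$.

**Fact 2.5 [BSS12].** For $0<\delta<1$, a weighted graph on $n$ vertices has a reweighted subgraph with $O(n/\delta^2)$ edges whose ordinary Laplacian is within $1\pm\delta$ of its own.

**Fact 2.6 [KLP+16, Lemmas B.3 and 3.5].** Schur complements of positive definite bDD matrices are bDD. For $\alpha\ge0$, a bDD matrix with $n$ block rows has an $\alpha$-bDD principal submatrix with at least $n/(8(1+\alpha))$ block rows.

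## 3 Overview of the constructions

### 3.1 A Connection Laplacian With No Sparse bDD Approximation

A bDD matrix must pay on its diagonal for every off-diagonal block. We test it on projections that overlap less across its own edges than across other pairs. Pauli matrices can arrange this for any prescribed edge set, by the standard Jordan–Wigner construction.

*Proof of Theorem 1.2.* Let $\mathsf X_v$ and $\mathsf Z_v$ be the Pauli matrices on factor $v$ of $(\mathbb C^2)^{\otimes k}$. For each graph $F$ on $\{1,\dots,k\}$, set
$$P_v=\mathsf X_v\prod_{u<v,\ uv\notin F}\mathsf Z_u,\qquad\Pi_v=\tfrac12(I+P_v),\qquad Y_v^F=2^{-(k-1)/2}\,\Pi_v .$$
The $P_v$ are traceless Hermitian involutions, so $\|Y^F_v\|_F=1$. If $uv\in F$, then $P_u$ and $P_v$ commute, and $\Pi_u\Pi_v$ is a projection of rank $2^{k-2}$. Otherwise they anticommute, and $\Pi_u\Pi_v\Pi_u=\Pi_u/2$. Thus, for $u\neq v$,
$$\|Y_v^FY_u^{F*}\|_1=\begin{cases}1/2&uv\in F,\\1/\sqrt2&uv\notin F.\end{cases}$$
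Choose a unitary $U_e^F$ for which $\operatorname{tr}(U^F_eY^F_vY_u^{F*})$ equals this trace norm. Let $U_e=\bigoplus_FU_e^F$. This has dimension $2^{k(k+1)/2}$, and we pad it with an identity to dimension $r$. Let $L=\sum_eE_e(U_e)$, summed over all pairs.

Let $\widetilde M\approx_\epsilon L$ be bDD. Let $F$ be the graph of its nonzero off-diagonal blocks, and let $\theta$ be the fraction of pairs outside $F$. Let $Y_v$ be $Y_v^F$, placed in the summand indexed by $F$. Then
$$\langle Y,LY\rangle=\tbinom k2\big(1-(\sqrt2-1)\theta\big).$$
Put $m_v=\langle Y_v,\widetilde M_{vv}Y_v\rangle$. Diagonal dominance gives $m_v\ge\sum_{u\ne v}\|\widetilde M_{vu}\|$, and the approximation gives $m_v\ge e^{-\epsilon}(k-1)$. Therefore
$$\langle Y,\widetilde MY\rangle\ge\sum_v\Big(m_v-\tfrac12\sum_{u\ne v}\|\widetilde M_{vu}\|\Big)\ge\tfrac12\sum_vm_v\ge e^{-\epsilon}\tbinom k2 .$$
So $e^{-2\epsilon}\le1-(\sqrt2-1)\theta$, which is the first claim. At $\epsilon=1/4$ it gives $\theta<0.95$.

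For the second claim, take $k=\min\{n,\lfloor\sqrt{\log_2r}\rfloor\}$, and use $\lfloor n/k\rfloor$ disjoint copies of $L$ together with isolated vertices. A bDD approximation restricts to a bDD approximation of each copy. ∎

### 3.2 Halving an Expander

Call a simple unweighted graph with at least two vertices a *$(d,\gamma)$-expander* if its degrees are at most $d$ and its ordinary Laplacian has second smallest eigenvalue at least $\gamma d$. Here $0<\gamma\le1$. For a set $H$ of edges of $G$, write
$$L_G(U)=\sum_{e\in G}E_e(U_e),\qquad L_H(W)=2\sum_{e\in H}E_e(W_e).$$
Appendix D deduces Theorem 1.3 from the following lemma.

**Lemma 3.1.** *There is an absolute constant $C$ with the following property. Let $G$ be a $(d,\gamma)$-expander on $N$ vertices with labels $U_e$, let $0<\epsilon\le1/2$, and suppose that*
$$d\ge\big(\log(2N)/(\gamma\epsilon)\big)^C\sqrt{\log(2r)} .$$
*Then there are a set $H$ of at most two thirds of the edges, labels $W_e$, and a block diagonal $X\succeq0$ such that $X+L_H(W)=(1\pm\epsilon)L_G(U)$.*

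We let $H$ be a random half of the edges. When $d\ll\log r$, every vertex may have directions in which its sampled labels have the wrong sum. Appendix A replaces the labels in those directions by their average. The repair is harmless unless about $d$ vertices fail in a common direction. Each failure has probability $e^{-\Omega(d)}$, so this has probability about $re^{-\Omega(d^2)}$. That is the source of $\sqrt{\log r}$.

The repaired sample has small additive error, and Appendices B and C convert it to relative error. By Lemma 2.1, the labels may depend on the test matrices $P$ and $Q$. In a suitable gauge, the test is a constant plus a fluctuation. We keep the repaired label in the directions where the fluctuation is significant, and use the identity elsewhere.

### 3.3 Giving Up Diagonal Dominance

*Proof of Theorem 1.4.* We may assume that $M=\sum_ew_eE_e(U_e)$. Apply Fact 2.5 to the weights $w_e$ to obtain a subgraph $H$. Let $\mathcal C$ be the space of Hermitian matrices supported on $H$ and the block diagonal. We verify the hypothesis of Lemma 2.1 with error $7\sqrt\delta$. Taking $\delta=\Theta(\epsilon^2)$ then proves the theorem.

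The infimum is $-\infty$ unless $Z=P-Q$ vanishes on $H$ and on the block diagonal, so assume that it does. Write $Z=YJY^*$, with $Y=[P^{1/2},Q^{1/2}]$ and $J=\operatorname{diag}(I,-I)$. Put $\mathcal E_e=\langle Y,E_e(U_e)Y\rangle$ and $\mathcal E=\sum w_e\mathcal E_e=\operatorname{tr}M(P+Q)$.

Take polar decompositions $Y_v=\Omega_vX_v$, where $X_v=(Y_v^*Y_v)^{1/2}$. Then $X_vJX_u=0$ whenever $u=v$ or $uv\in H$. Define
$$\Delta_e=X_u-X_v,\qquad\Gamma_e=X_v^{1/2}JX_u^{1/2},\qquad V_e=\Omega_u^*U_e\Omega_v,\qquad K_e=I-V_e .$$
Fact 2.4, averaged over the two unitaries that make up $U_e$, gives $\|\Delta_e\|_F^2\le2\mathcal E_e$. Expanding gives
$$\operatorname{tr}E_e(U_e)Z=\operatorname{tr}(\Delta_eJ\Delta_e)+2\operatorname{Re}\operatorname{tr}\big(X_u^{1/2}K_eX_v^{1/2}\Gamma_e\big),\qquad\|\Gamma_e\|_F^2=-\tfrac12\operatorname{tr}(\Delta_eJ\Delta_eJ).$$

Both $\operatorname{tr}(\Delta J\Delta)$ and $\operatorname{tr}(\Delta J\Delta J)$ are real quadratic forms in a Hermitian $\Delta$, of absolute value at most $\|\Delta\|_F^2$. Both vanish at $\Delta_e$ for $e\in H$. Diagonalize each form and apply the guarantee of Fact 2.5 to each coordinate. This yields
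$$\Big|\sum w_e\operatorname{tr}(\Delta_eJ\Delta_e)\Big|\le2\delta\mathcal E,\qquad\sum w_e\|\Gamma_e\|_F^2\le\delta\mathcal E .$$

Since $V_e$ is a contraction, $\|X_u-V_eX_v\|_F^2$ and $\|X_uV_e-X_v\|_F^2$ are at most $\mathcal E_e$. So $\|K_eX_v\|_F$ and $\|X_uK_e\|_F$ are at most $(1+\sqrt2)\sqrt{\mathcal E_e}$, and
$$\|X_u^{1/2}K_eX_v^{1/2}\|_F^2=\langle X_uK_e,K_eX_v\rangle\le6\mathcal E_e .$$
By Cauchy–Schwarz, $|\operatorname{tr}MZ|\le(2\delta+2\sqrt{6\delta})\mathcal E\le7\sqrt\delta\,\mathcal E$. As the infimum is $0$, the hypothesis holds. ∎

### 3.4 Cholesky Factors of Dimension-Free Size

Theorem 1.2 rules out a dimension-free bound for the accurate bDD sparsifiers used in the recursion of [KLP+16]. We instead recurse on exact Schur complements, and use Theorem 1.4 only to sparsify the rows of the factor. Write $\|x\|_A^2=x^*Ax$. Appendix E proves the following lemma.

**Lemma 3.2.** *Let $M$ be positive definite and bDD, with $n$ block rows split into $F$ and $C$, and let $M_{FF}$ be $3$-bDD. Let $P=-M_{FF}^{-1}M_{FC}$, and let $\Sigma$ be the Schur complement on $C$. For $0<\tau\le1/2$, there is a matrix $\widehat P$ with $O(n/\tau^5)$ nonzero blocks such that $\|(\widehat P-P)y\|_{M_{FF}}\le\tau\|y\|_\Sigma$ for all $y$.*

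*Proof of Theorem 1.5.* Let $M^{(0)}=M$. Using Fact 2.6 with $\alpha=2/\epsilon$, choose $F_i$ so that $A_i=M^{(i)}_{F_iF_i}$ is $\alpha$-bDD. Let $M^{(i+1)}$ be the Schur complement on the remaining set $C_i$. Then $M^{(i)}$ has at most $ne^{-\Omega(\epsilon i)}$ block rows, so there are $O(\epsilon^{-1}\log n)$ steps. With $P_i$ as in Lemma 3.2, block elimination gives
$$\|x\|_M^2=\sum_i\|x_{F_i}-P_ix_{C_i}\|_{A_i}^2,\qquad\|x_{C_i}\|_{M^{(i+1)}}\le\|x\|_M .$$

Replace $P_i$ by $\widehat P_i$, taking $\tau_i=\epsilon/(i+1)$. By the triangle inequality, the square root of the sum changes by at most $(\sum\tau_i^2)^{1/2}\|x\|_M=O(\epsilon)\|x\|_M$. Replacing each $A_i$ by its block diagonal costs a further factor $1\pm O(\epsilon)$.

The resulting form is $x^*U^*DUx$, where $U_{F_iF_i}=I$ and $U_{F_iC_i}=-\widehat P_i$. The number of blocks is $\sum_iO(ne^{-\Omega(\epsilon i)}\tau_i^{-5})=O(n/\epsilon^{11})$. Starting with a small constant multiple of $\epsilon$ finishes the proof. ∎

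## 4 Summary

The cost of large blocks depends on the form of the approximation. At a fixed error $\epsilon\le1/4$, and until the trivial bound takes over, reweighting needs $\Omega(\sqrt r)$ blocks per row in the worst case. General bDD approximations need $\sqrt{\log r}$, up to factors polylogarithmic in $n$. Hermitian approximations and Cholesky factors need only a constant number.

The power of $\log n$ in Theorem 1.3 is large, and the bound $O(nr/\epsilon^2)$ remains better for small $r$. We have not optimized the powers of $\epsilon$ or the constant $1/4$, and we do not give nearly linear time constructions.

## A Sampling and Repairing Labels

Give the edges independent uniform signs $s_e$, and let $H=\{e:s_e=1\}$. The moment comparison below is in the spirit of [BH16]. The repair is a matrix analog of trimming atypical vertices from a sparse random graph [FO05].

**Lemma A.1.** *Let $G$ be a simple graph on $N\ge2$ vertices with degrees at most $d$, and let $L=L_G(U)$. Let $0<\delta<1$ and $d\ge C_0\delta^{-3}(\log N+\sqrt{\log(2r)})$, where $C_0$ is a large constant. With probability at least $0.9$, the following hold. In them, $x=\mathbf 1y+z$ for arbitrary $y$ and $z$, and $\nu=d^2\|y\|^2+d\|z\|^2$.*

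- **(S1)** $\|L_H(I)-L_G(I)\|=O(\delta d)$.
- **(S2)** $|x^*(L_H(U)-L)x|=O(\delta)\big(\langle\mathbf 1y,L\mathbf 1y\rangle+\nu\big)$.
- **(S3)** *There are contractions $V_e=U_e+F_e+F_e'$, with $F_e,F'_e$ independent of $x$, such that every block row sum of $L_H(V)-L$ has norm $O(\delta d)$, and*
$$\sum_{e\in G}\big(\|F_ex_v\|^2+\|F_e'^*x_u\|^2\big)=O(\delta^2\nu).$$

*Taking $y=0$ in (S2) and (S3) also gives $\|L_H(V)-L\|=O(\delta d)$.*

*Proof.* We use fewer than ten events, each of probability at least $0.99$, and call them *likely*. Let $K_e=I-U_e$ and $\Delta=L_H(U)-L=\sum s_eE_e(U_e)$.

**The norm of $\Delta$.** By Hoeffding's inequality, it is likely that at every vertex the outgoing signs and the incoming signs each sum to $O(\delta d)$. This bounds the block diagonal of $\Delta$.

Let $A$ be the rest of $\Delta$, and let $A_0$ be the scalar adjacency matrix with entries $s_e$. Expanding over closed walks gives $\mathbb E\operatorname{tr}A^{2p}\le r\,\mathbb E\operatorname{tr}A_0^{2p}$. Facts 2.2 and 2.3 give $(\mathbb E\|A_0\|^{2p})^{1/2p}=O(\sqrt{d\log N}+\sqrt p)$. Taking $p=\lceil\log(Nr)\rceil$ shows that $\|\Delta\|=O(\delta d)$ is likely. The case of identity labels is (S1).

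**A moment bound.** If $X=\sum s_eM_e$ for fixed $M_e$ with $\sum\|M_e\|^2\le b$, then
$$\mathbb E\exp\big(X^*X/(4b)\big)\preceq I+\tfrac1{2b}\sum M_e^*M_e.\tag{1}$$
To see this, expand $y^*\mathbb E(X^*X)^ky$ and bound the absolute values of the surviving terms by a sum over pairings of the $2k$ factors. Each pairing contributes at most $b^{k-1}\sum\|M_ey\|^2$. When the two outer factors are not paired together, this uses Cauchy–Schwarz. There are at most $2^{k-1}k!$ pairings, and summing the exponential series gives (1).

**Proof of (S2).** Let $\Lambda=d^2I+\sum(K_e+K_e^*)$, so that $y^*\Lambda y=d^2\|y\|^2+\langle\mathbf 1y,L\mathbf 1y\rangle$. The matrices $\Lambda^{-1/2}(K_e+K_e^*)\Lambda^{-1/2}$ are positive semidefinite, have norm at most $4/d^2$, and sum to at most $I$. By Fact 2.2, it is likely that $|\langle\mathbf 1y,\Delta\mathbf 1y\rangle|=O(\delta)\,y^*\Lambda y$ for all $y$.

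Block $u$ of $\Delta\mathbf 1y$ is $(N_u+N_u')y$, where
$$N_u=\sum_{e\text{ out of }u}s_eK_e,\qquad N_u'=\sum_{e\text{ into }u}s_eK_e^* .$$
The $N_u$ are independent. Apply (1) with $M_e=K_e\Lambda^{-1/2}$ and $b=4/d$, and then apply Fact 2.2. It is likely that
$$\sum_uN_u^*N_u\preceq\big(2+16\log(100r)/d\big)\Lambda\preceq O(\delta^2d)\Lambda ,$$
and likewise for the $N'_u$. So $\|\Delta\mathbf 1y\|^2=O(\delta^2d)\,y^*\Lambda y$. Expanding $x^*\Delta x$ now gives (S2).

**Repair at the tails.** Fix a vertex $u$ with outgoing edges, and write the average of their labels as $\bar U=\Omega A$, with $\Omega$ unitary and $0\preceq A\preceq I$. Partition $[0,1]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta$, and let $\Pi_k$ be the corresponding spectral projections of $A$.

Let $B_u$ be the sum over $k$ of the spectral projections of $\Pi_kN_u^*N_u\Pi_k$ for eigenvalues above $\delta^3d^2$. Let $B_u'=\Omega B_u\Omega^*$. At vertices without outgoing edges, set both to zero. Then
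$$\|N_u(I-B_u)\|\le2\delta d,\qquad\|AB_u-B_uA\|\le2\delta,\qquad\mathbb EB_u\preceq2e^{-\delta^3d/16}I .$$
The last bound follows from (1), with $M_e=K_e\Pi_k$ and $b=4d$, compressed to the range of $\Pi_k$.

The map
$$\rho_u(W)=(I-B_u')W(I-B_u)+B_u'\bar UB_u$$
sends contractions to contractions. Over the edges out of $u$, we have $\sum(1+s_e)U_e=\sum U_e+(\sum s_e)I-N_u$. The first two bounds above therefore give
$$\Big\|\sum_{e\text{ out of }u}\big((1+s_e)\rho_u(U_e)-U_e\big)\Big\|=O(\delta d).\tag{2}$$

Let $\Theta_e=\rho_u(U_e)-U_e$ and $\Gamma_e=\frac12(B_u+U_e^*B'_uU_e)$. Since
$$\Theta_e=-B_u'U_e-\big((I-B_u')U_e-B_u'\bar U\big)B_u,$$
we have $\Theta_e^*\Theta_e\preceq O(1)\Gamma_e$. We claim that it is likely that
$$\Big\|\sum_uB_u'\Big\|\le\delta^2d,\qquad\Big\|\sum_{e\text{ into }v}\Gamma_e\Big\|\le\delta^2d\ \text{ for all }v,\qquad\Big\|\frac1d\sum_e\Gamma_e\Big\|\le\delta^2d.\tag{3}$$
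Group the terms by their tail $u$. Because $G$ is simple, each of these $N+2$ sums becomes a sum of independent matrices $0\preceq X_u\preceq I$ with $\mathbb EX_u\preceq2e^{-2\theta}I$, where $\theta=\delta^3d/32$. Hence $\mathbb Ee^{\theta X_u}\preceq I+e^\theta\,\mathbb EX_u\preceq(1+1/N)I$. By Fact 2.2, it is likely that all the norms are at most $(1+\log(1000Nr))/\theta\le\delta^2d$.

**Repair at the heads.** Reverse all edges, take adjoints of the original labels, and repeat the construction. In the original orientation, this gives projections $C_v,C_v'$ and a map
$$\rho_v'(W)=(I-C_v)W(I-C_v')+\text{constant}$$
that preserves contractions. It also gives matrices $\Theta_e'=\rho'_v(U_e)-U_e$ and $\Gamma_e'$ with $\Theta'_e\Theta_e'^*+C_v\preceq O(1)\Gamma_e'$. Statements (2) and (3) hold for $\rho',C',\Gamma'$, with "into" and "out of" exchanged.

**Proof of (S3).** Let $V_e=\rho_v'(\rho_u(U_e))$. Then $V_e=U_e+F_e+F_e'$, where
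$$F_e=\Theta_e(I-C_v'),\qquad F_e'=\Theta_e'-C_vF_e .$$
By (3), $\sum_ex_v^*\Gamma_ex_v\le2\delta^2\nu$. The vector with blocks $(I-C_v')x_v$ equals $\mathbf 1y+z'$, where $\|z'\|^2\le\|z\|^2+d\|y\|^2$. Applying the same inequality to this vector bounds $\sum\|F_ex_v\|^2$. The bound on $\sum\|F_e'^*x_u\|^2$ follows from $F_e'F_e'^*\preceq O(1)\Gamma_e'$.

Finally,
$$V_e-\rho_u(U_e)=F_e'-\Theta_eC_v',\qquad V_e-\rho_v'(U_e)=(I-C_v)\Theta_e(I-C_v').$$
Sum the first expression over the edges of $H$ out of $u$, and the second over the edges of $H$ into $v$. By Cauchy–Schwarz and both versions of (3), each sum has norm $O(\delta d)$. Together with both versions of (2) and the bounds on the sums of signs, this bounds the block row sums. ∎

## B Gauges and Projections

On an expander, a random gauge makes any test of low energy nearly constant.

**Lemma B.1.** *Let $G$ be a $(d,\gamma)$-expander on $N$ vertices, let $L=L_G(U)$, and let $\ell=\lceil(2/\gamma)\log(2N)\rceil$. There is a distribution on pairs $(g,o)$ of a gauge and a vertex such that, for every block column $Y$ of matrices,*
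$$\mathbb E\Big[d\sum_v\|g_vY_v-Y_o\|_F^2\Big]\le2\ell^2\langle Y,LY\rangle .$$

*Proof.* Consider the walk that crosses each incident edge with probability $1/(2d)$, and otherwise stays put. At each crossing, transport vectors by a random one of the two unitaries that average to the label, inverted as the direction requires. From a uniform start, each step has expected squared discrepancy $\langle Y,LY\rangle/(Nd)$. So after $\ell$ steps, the transported initial block and the final block have expected squared distance at most $\ell^2\langle Y,LY\rangle/(Nd)$.

Choose $o$ uniformly. For each $v$, take an $\ell$-step walk from $v$ conditioned to end at $o$, and let $g_v$ be its transport. Every $\ell$-step transition probability is at least $1/N-e^{-\gamma\ell/2}\ge1/(2N)$. So the law of this walk has density at most $2$ with respect to the unconditioned walk from $v$. ∎

Now let $0<\eta\le1$. Let $S\succ0$ be an $r\times r$ matrix whose eigenvalues are integer powers of $1+\eta$, and let $T_0$ be an orthogonal projection that commutes with $S$. A *cell* is the intersection of an eigenspace of $S$ with the range or the kernel of $T_0$.

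For a matrix $D$ with $r$ rows and $\beta>0$, we define a projection $T(D,\beta)$ cell by cell. On a cell with projection $\Pi$ and eigenvalue $s$, it is the spectral projection of $\Pi DD^*\Pi$ for eigenvalues above $\beta^2s^2$. It commutes with $S$ and $T_0$.

**Lemma B.2.** *Let $T=T(D,\beta)$. Then $\|ST\|_F\le\|D\|_F/\beta$, and every $r\times r$ matrix $A$ satisfies*
$$\|A(I-T)D\|_F^2\le4\beta\eta^{-1/2}\,\|A\|\,\|AS\|_F\,\|D\|_F .$$

*Proof.* The first claim follows by taking traces in each cell. Let $\Pi_j$ project onto the eigenspace of $s_j=(1+\eta)^j$, and let $Z_j=\Pi_j(I-T)D$. Then $\|Z_j\|^2\le2\beta^2s_j^2$. Summing a geometric series shows that the partial sums $Z_{<j}$ and $Z_{\le j}$ have norm at most $2\beta s_j/\sqrt\eta$. Hence
$$\|A(I-T)D\|_F^2=\sum_j\big(\langle AZ_j,AZ_{\le j}\rangle+\langle AZ_{<j},AZ_j\rangle\big)\le\frac{4\beta}{\sqrt\eta}\|A\|\sum_js_j\|A\Pi_j\|_F\|Z_j\|_F .$$
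Cauchy–Schwarz finishes the proof. ∎

## C From Additive to Relative Error

We prove Lemma 3.1 with error $2\epsilon$, which suffices. Let $L=L_G(U)$, let $\ell$ be as in Lemma B.1, and set
$$\eta=c\epsilon^4/\ell^2,\qquad\delta=\eta^{73},$$
where $c$ is a small constant. If $C$ is large, then Lemma A.1 applies in every gauge.

By averaging, we can fix $H$ so that (S1)–(S3) hold in the random gauge of Lemma B.1 with probability at least $0.9$. The graph $G$ has at least $\gamma d(N-1)/2$ edges, so taking traces in (S1) shows that $H$ contains at most two thirds of them.

The matrices $X+L_H(W)$ form a closed convex set, to which we apply Lemma 2.1. The infimum is $-\infty$ unless all diagonal blocks of $P-Q$ are positive semidefinite, so assume that they are. Put
$$Y=[P^{1/2},Q^{1/2}],\qquad J=\operatorname{diag}\big((1+\epsilon)I,(\epsilon-1)I\big),\qquad Z=YJY^*,\qquad\mathcal E=\langle Y,LY\rangle .$$
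Since $Z=P-Q+\epsilon(P+Q)$ and $L_H(W)\succeq0$, it suffices to find labels with
$$\operatorname{tr}L_H(W)Z\le\operatorname{tr}LZ+\epsilon\mathcal E.\tag{4}$$
Let $\mathcal V=\ell^2\mathcal E/\epsilon^2$ and $\xi=\eta/\sqrt\epsilon$. Call a quantity *negligible* if it is $O(\xi\mathcal V)$. For small $c$, a negligible error is at most $\epsilon\mathcal E$.

### C.1 Two Gauges

By Markov's inequality, some pair $(g,o)$ satisfies (S1)–(S3) and $d\sum\|g_vY_v-Y_o\|_F^2\le4\ell^2\mathcal E$. Set $\bar Y=Y_o$, and then pass to the gauge $g$, keeping $\bar Y$ fixed. We call this the *first gauge*.

Let $\sigma=\bar YJ\bar Y^*\succeq\epsilon\bar Y\bar Y^*\succ0$. Obtain $S$ by rounding the eigenvalues of $\sigma^{1/2}$ up to powers of $1+\eta$. Then
$$\epsilon\bar Y\bar Y^*\preceq S^2\preceq8\bar Y\bar Y^*,\qquad0\preceq S^2-\sigma\preceq2\eta S^2.\tag{5}$$

Choose a unitary $h_v$ with $h_vY_vJ\bar Y^*\succeq0$. It maximizes $\operatorname{Re}\operatorname{tr}(hY_vJ\bar Y^*)$ over unitaries $h$. For $K=I-h_v$, we have $K^*K=KK^*=K+K^*$, and so
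$$0\ge\operatorname{Re}\operatorname{tr}(KY_vJ\bar Y^*)\ge\tfrac\epsilon2\|K\bar Y\|_F^2-2\|K\bar Y\|_F\|Y_v-\bar Y\|_F .$$
Thus $\|K\bar Y\|_F\le4\|Y_v-\bar Y\|_F/\epsilon$.

Now pass to the gauge $h$, again keeping $\bar Y$ fixed. We work in this *second gauge* unless we say otherwise. Write $Y_v=\bar Y+D_v$. By construction, $p_v=D_vJ\bar Y^*$ is Hermitian.

The column $\mathbf 1S$ of the second gauge equals $\mathbf 1S+z$ in the first gauge, where $z_v=(h_v^*-I)S$. The estimates above and $\|L\|\le2d$ give
$$d\sum\|D_v\|_F^2=O(\mathcal V),\qquad d\|z\|_F^2=O(\mathcal V),\qquad\langle\mathbf 1S,L\mathbf 1S\rangle\le8\langle\mathbf 1\bar Y,L\mathbf 1\bar Y\rangle=O(\mathcal V).\tag{6}$$
The last bound holds for the constant columns of both gauges.

Let $a_e=\|D_u\|_F^2+\|D_v\|_F^2$, so that $\sum a_e=O(\mathcal V)$. For every contraction $I-K$,
$$\operatorname{tr}E_e(I-K)Z=\operatorname{tr}\big(E_e(I)DJD^*\big)+2f_e(K),\tag{7}$$
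where
$$f_e(K)=\operatorname{Re}\operatorname{tr}K(\sigma+p_u+p_v+D_vJD_u^*).$$

### C.2 Truncating the Test

On each eigenspace of $S$, with projection $\Pi$ and eigenvalue $s$, let $T_0$ be the spectral projection of $\Pi(\sum_vD_vD_v^*)\Pi$ for eigenvalues above $\eta^{72}ds^2$. Define
$$T_v'=T(D_v,\eta^3),\qquad T_v=T(D_v,\eta^9),\qquad R_v=(I-T_0)T_v .$$
Then $T_v'\preceq T_v$. Comparing the thresholds in each cell gives
$$d^2\|ST_0\|_F^2=O(\eta^{-72}\mathcal V),\qquad\sum_vR_v\preceq\eta^{54}d\,I.\tag{8}$$
Let $q_v$ be the Hermitian part of $T_v'p_vT_v$, and put
$$\Phi_v=T_vD_v,\qquad b_e=q_u+q_v+\Phi_vJ\Phi_u^*,\qquad\chi(K)=\operatorname{Re}\operatorname{tr}KS^2 .$$

**Claim C.1.** *For every contraction $I-K$,*
$$f_e(K)=\operatorname{Re}\operatorname{tr}K(S^2+b_e)+O(\xi)\big(\chi(K)+a_e\big).$$

*Proof.* Let $m^2=\chi(K)+a_e$, and let $A$ be any of $K$, $K^*$ and $A_0=((K+K^*)/2)^{1/2}$. Then $\|A\|\le2$ and $\|AS\|_F^2\le2m^2$. At either endpoint of $e$, Lemma B.2 and (5) give
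$$\|A(I-T_v')D_v\|_F=O(\eta m),\qquad\|A(I-T_v)D_v\|_F=O(\eta^4m),$$
$$\|A\bar Y\|_F=O(m/\sqrt\epsilon),\qquad\|T_v'\bar Y\|_F\le\eta^{-3}\|D_v\|_F/\sqrt\epsilon .$$
Because $p_v$ is Hermitian,
$$p_v-T_v'p_vT_v=(I-T_v')D_vJ\bar Y^*+T_v'\bar YJD_v^*(I-T_v).$$
Multiply by $A_0$ on both sides and take the real part of the trace. This gives $|\operatorname{Re}\operatorname{tr}K(p_v-q_v)|=O(\xi m^2)$.

Replacing $D_vJD_u^*$ by $\Phi_vJ\Phi_u^*$ costs $O(\eta^4m^2)$, by the cases $A=K$ and $A=K^*$. Replacing $\sigma$ by $S^2$ costs at most $2\eta\chi(K)$. ∎

Let $T_e$ be the spectral projection of $T_u+T_v$ for eigenvalues at least $\eta^8$. It commutes with $S$ and $T_0$. Moreover, $R_e=(I-T_0)T_e$ is the corresponding spectral projection of $R_u+R_v$.

**Claim C.2.** *Both $\sum_{e\in G}\|T_eb_eT_e-b_e\|_1$ and $\sum_{e\in G}\|(R_e-R_u-R_v)S^2\|_1$ are negligible.*

*Proof.* Each of the three terms of $b_e$ has trace norm $O(\eta^{-3}a_e/\sqrt\epsilon)$, and is fixed on each side by $T_u$ or $T_v$. Also, $\|(I-T_e)T_u\|$ and $\|(I-T_e)T_v\|$ are at most $\eta^4$. This bounds the first sum.

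For $t\ge0$, we have $|1_{t\ge\eta^8}-t|\le\eta^{-8}|t^2-t|$. Apply this to $R_u+R_v$, which commutes with $S$:
$$\|(R_e-R_u-R_v)S^2\|_1\le2\eta^{-8}\|R_uR_vS^2\|_1\le2\eta^{-8}\|SR_u\|_F\|R_uR_vS\|_F .$$
By Lemma B.2, $\sum_e\|SR_u\|_F^2=O(\eta^{-18}\mathcal V)$. By (8),
$$\sum_e\|R_uR_vS\|_F^2\le\eta^{54}d\sum_u\|SR_u\|_F^2=O(\eta^{36}\mathcal V).$$
Cauchy–Schwarz bounds the second sum by $O(\eta\mathcal V)$. ∎

### C.3 Choosing the Labels

Carry the labels $V_e$ of (S3) from the first gauge to the second. Put $K_e=I-U_e$ and $\widetilde K_e=I-V_e$, and define the contractions
$$W_e=(I-T_e)+T_eV_eT_e=I-T_e\widetilde K_eT_e .$$
We claim that
$$2\sum_{e\in H}\operatorname{Re}\operatorname{tr}(I-W_e)(S^2+b_e)\le\sum_{e\in G}\operatorname{Re}\operatorname{tr}K_e(S^2+b_e)+O(\xi\mathcal V).\tag{9}$$

Let $t_v=R_vS^2+q_v$. By Claim C.2, the left side differs negligibly from
$$2\sum_{e\in H}\operatorname{Re}\operatorname{tr}\widetilde K_e\big(T_0T_eS^2+(t_u+t_v)+\Phi_vJ\Phi_u^*\big).$$
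Since $(T_0+R_e)S^2\preceq S^2$ and $K_e+K_e^*\succeq0$, the sum on the right is, up to a negligible error, at least
$$\sum_{e\in G}\operatorname{Re}\operatorname{tr}K_e\big(T_0S^2+(t_u+t_v)+\Phi_vJ\Phi_u^*\big).$$
We compare the three terms in turn.

**First term.** In the first gauge, the column $\mathbf 1ST_0$ becomes $X=(\mathbf 1S+z)T_0$. By (6) and (8), the values of $\nu$ for its columns sum to $O(\eta^{-72}\mathcal V)$. We have
$$\big|\operatorname{tr}(\widetilde K_e-K_e)T_0T_eS^2\big|=\big|\langle X_uT_e,(F_e+F_e')X_vT_e\rangle\big|\le\|ST_e\|_F\big(\|F_eX_v\|_F+\|F_e'^*X_u\|_F\big).$$
As $T_e\preceq\eta^{-8}(T_u+T_v)$, we get $\sum\|ST_e\|_F^2=O(\eta^{-26}\mathcal V)$. By (S3), replacing $\widetilde K_e$ by $K_e$ therefore costs $O(\delta\eta^{-49}\mathcal V)$ in total.

Next,
$$\operatorname{Re}\operatorname{tr}K_eT_0T_eS^2\le\operatorname{Re}\operatorname{tr}K_eT_0S^2 ,$$
and the right side is half the form of edge $e$ evaluated at $X$. By (S2), passing from $2\sum_H$ to $\sum_G$ costs $O(\delta\eta^{-72}\mathcal V)$. Both costs are negligible.

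**Second term.** Let $\Psi_v=t_vS^{-1}$. Then $\Psi_v=\Psi_vT_v$, and
$$\|\Psi_v\|_F\le\|SR_v\|_F+\|p_vS^{-1}\|_F=O(\eta^{-9}\|D_v\|_F).$$
Since $t_v$ is Hermitian, the two sums differ by $\operatorname{Re}\langle\Psi,(L_H(V)-L)\mathbf 1S\rangle$. Evaluate this in the first gauge, using the bound on row sums for $\mathbf 1S$ and the norm bound for $z$. Its absolute value is at most
$$O(\delta d)\Big(\sum_v\|\Psi_v\|_F\|ST_v\|_F+\|\Psi\|_F\|z\|_F\Big)=O(\delta\eta^{-18}\mathcal V).$$

**Third term.** We have
$$2\operatorname{Re}\operatorname{tr}K\Phi_vJ\Phi_u^*=\operatorname{tr}\big(E_e(I-K)-E_e(I)\big)\Phi J\Phi^*.$$
By (S1) and $\|L_H(V)-L\|=O(\delta d)$, the two sums differ by $O(\delta\mathcal V)$. This proves (9).

The same argument, with every $q_v$ and $\Phi_v$ replaced by zero, gives
$$2\sum_{e\in H}\chi(I-W_e)\le\sum_{e\in G}\chi(K_e)+O(\xi\mathcal V)=O(\mathcal V),$$
where the last step uses (6). So the errors in Claim C.1 are negligible on both sides of (9), and
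$$2\sum_{e\in H}f_e(I-W_e)\le\sum_{e\in G}f_e(K_e)+O(\xi\mathcal V).$$
By (S1), the remaining term of (7) contributes a difference of $O(\delta\mathcal V)$. This proves (4), and hence Lemma 3.1. ∎

## D Reduction to Expanders

We prove Theorem 1.3 by adapting the expander decomposition and the contraction of heavy edges from [ST11]. It suffices to obtain error $O(\epsilon)$ for small $\epsilon$.

**Simple graphs with equal weights.** Consider such a graph with $n'\le n$ vertices and $m>n'$ edges. Let $d=\lceil m/n'\rceil$, and split the vertices into at most $3n'$ copies of degree at most $d$. Let $\phi=1/(12\log_2(3n))$.

Start with one cluster. Whenever a set $A$ of at most half the vertices of a cluster has fewer than $\phi d|A|$ edges to the rest of that cluster, make $A$ a separate cluster. Each vertex lies on the smaller side at most $\log_2(3n)$ times, so at most $dn'/4\le m/2$ edges are cut.

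Cheeger's inequality [Moh89] says that a graph with degrees at most $d$ and edge expansion at least $\phi d$ has second Laplacian eigenvalue at least $\phi^2d/2$. So every final cluster with an edge is a $(d,\phi^2/2)$-expander. Repeating on the cut edges partitions all but $n'$ edges into expanders, with $O(n'\log n)$ vertices in total.

Apply Lemma 3.1, with error $\epsilon/\log(2n)$, to every expander that meets its hypothesis. The others have $d\le d_0$, where $d_0=(\epsilon^{-1}\log n)^{O(1)}\sqrt{\log(2r)}$. Together with the leftover edges, they contain $O(d_0n'\log n)$ edges. Set these edges and the block diagonal terms aside.

Now identify the copies of each vertex. This restricts the quadratic forms to a subspace, so it preserves the approximations. The edges not set aside form a simple graph with equal weights and at most $2m/3$ edges. After $O(\log n)$ rounds, we have a bDD $O(\epsilon)$-approximation with $O(d_0n'\log^2n)$ blocks.

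**General weights.** Write $M$ as a positive semidefinite block diagonal matrix plus at most $n^2$ edges with unitary labels. Round the weights to powers of $1+\epsilon$, and fix a maximum weight spanning forest.

For each weight $w$, the forest edges of weight at least $wn^3/\epsilon^2$ form trees, which we root arbitrarily. Let $x_v^{(w)}$ be the value of $x$ at the root of the tree of $v$, transported to $v$ along the tree. Cauchy–Schwarz gives
$$w\|x_v-x_v^{(w)}\|^2=O(\epsilon^2/n^2)\|x\|_M^2 .$$
In every edge of weight $w$, replace $x_u$ and $x_v$ by $x_u^{(w)}$ and $x_v^{(w)}$. By the triangle inequality, doing so for all $w$ changes $\|x\|_M$ by $O(\epsilon)\|x\|_M$. Each edge becomes a loop, which is block diagonal, or an edge between two roots.

Suppose that an edge of weight $w$ joins two different trees. The forest path between its endpoints has no weight below $w$. So each of the two trees meets a forest edge with weight in $[w,wn^3/\epsilon^2)$. Summed over all $w$, the number of roots that meet a non-loop edge is therefore $O(n\epsilon^{-1}\log(n/\epsilon))$.

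For each $w$, merge parallel edges by averaging their labels, and expand the multiplicities in binary. This gives $O(\log n)$ simple graphs with equal weights on those roots. Applying the first case to each of them proves Theorem 1.3. ∎

## E Sparse Interpolation

We prove Lemma 3.2, using the squaring step of [PS14, KLP+16].

**Squaring.** Suppose that $M_{FF}=D-A$ is $\alpha$-bDD, where $\alpha\ge3$ and $D$ is its block diagonal. The matrix
$$\frac12\begin{bmatrix}D&-A&M_{FC}\\-A&D&M_{FC}\\M_{CF}&M_{CF}&2M_{CC}\end{bmatrix}$$
is bDD. Its form at $(a+b,a-b,y)$ is $\|(a,y)\|_M^2+\|b\|^2_{D+A}$. So eliminating the second copy of $F$ gives a positive definite bDD matrix $M'$ with the same $P$ and the same $\Sigma$. Since $\pm A\preceq D/(1+\alpha)$,
$$M'_{FF}=\tfrac12(D-AD^{-1}A)\succeq M_{FF}/4 .$$

Let $a_u=\sum_v\|A_{uv}\|$. Then $D_{uu}\succeq(1+\alpha)a_uI$, while the norms of the blocks in row $u$ of $AD^{-1}A$ sum to at most $a_u/(1+\alpha)$. Hence $M'_{FF}$ is $\alpha'$-bDD, where $1+\alpha'=(1+\alpha)^2$.

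Fix $0<\zeta\le1/2$. After $j$ such steps, with $2^j=O(\log(1/\zeta))$, we reach a matrix $N$ for which $N_{FF}$ is $\zeta^{-2}$-bDD and $N_{FF}\succeq4^{-j}M_{FF}$.

**Sparsifying.** Write $N=N'+L_F$, where $L_F$ is the sum of the edge terms inside $F$. Then $N'$ is bDD, $X=N'_{FF}$ is block diagonal, and $L_F\preceq2\zeta^2X$ on $F$. In particular, $0\prec N_{FF}\preceq2X$.

Theorem 1.4 gives $\widetilde N=(1\pm\zeta)N'$ with $O(n/\zeta^4)$ nonzero blocks and with $\widetilde N_{FF}$ block diagonal. So $\widehat P=-\widetilde N_{FF}^{-1}\widetilde N_{FC}$ also has $O(n/\zeta^4)$ nonzero blocks.

Let $x=(Py,y)$ and $w=((P-\widehat P)y,0)$. Both $Nx$ and $\widetilde N(x-w)$ vanish on $F$, and $\|x\|_N=\|y\|_\Sigma$. Therefore
$$(1-\zeta)\|w_F\|_X^2\le w^*\widetilde Nw=w^*(\widetilde N-N')x-w^*L_Fx\le3\zeta\,\|w_F\|_X\|y\|_\Sigma .$$
It follows that
$$\|w_F\|_{M_{FF}}\le2^j\sqrt2\,\|w_F\|_X=O\big(\zeta\log(1/\zeta)\big)\|y\|_\Sigma .$$
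Taking $\zeta$ to be a small constant times $\tau^{5/4}$ proves the lemma. ∎
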